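# Rank in the Exponent: Nearly Tight Convex Lower Bounds for OrthVMS with a Small Stabilizer

Claude

*Autonomous unpublished manuscript*

## Abstract

OrthVMS supplements low-rank Adam with a correction that normalizes each residual column by its own energy history. Its convergence theorem degenerates as the numerical stabilizer $\epsilon$ tends to zero. We ask what guarantee is possible for small $\epsilon$ when the objective is smooth and convex and gradients are exact.

For $m\times n$ weights, rank $8\le r\le m/2$ and the default fine weight, let $K=\sqrt{r(2-r/m)}$. For every $1<a<K-14/\sqrt r$ and every small constant step $h$, we construct an objective whose optimality gap is $\Omega\big((1+ht)^{-1/a}+h^{1/(a+1)}\big)$ at every step $t$. The construction allows any refresh interval. It assumes $\beta_1^2<\beta_2$ or $\beta_1=0$, consistent singular-vector signs, $\epsilon\lesssim h/\log^2(1/h)$ and $n\gtrsim\log(1/h)$.

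With zero decay factors, we prove that $O(n\delta^{-(2K+1)})$ iterations suffice to reach gap $\delta$. The best iteration exponent in this regime is therefore $2K+1-O(r^{-1/2})$. It lies between 30 and 61 at the ranks and widths reported for OrthVMS.

## 1 Introduction

Low-rank optimizers save memory by keeping Adam's moments in an $r$-dimensional subspace. GaLore (Zhao et al., 2024) moves only inside this coarse space. OrthVMS (Anonymous, 2027) also moves in the complementary fine space, dividing each residual column by the square root of its running energy.

The authors of OrthVMS bound the average squared gradient norm. Their theorem limits the step size to a multiple of the stabilizer $\epsilon$, and its error constants contain factors of $\epsilon^{-2}$. Their main algorithm is written with no stabilizer at all. A natural improvement would be a guarantee that remains useful when $\epsilon$ is negligible. We study this in a setting that favors the optimizer:

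*With a small stabilizer and exact gradients, how quickly can OrthVMS be guaranteed to minimize a smooth convex function?*

The rank turns out to enter the exponent, and larger ranks give worse rates. A column whose gradient lies along one basis vector moves at speed 1. A column with a much smaller gradient can move at speed nearly $K=\sqrt{r(2-r/m)}$, because its coarse entries and its residual are all normalized separately. In our objective, two slow columns reduce the loss while small gradients carry other columns rapidly away from a minimizer. The displaced columns then take their turn at being slow.

**Table 1:** Iterations needed to reach gap $\delta$ with a small constant step, for $16\le r\le m/2$. The fine weight is $\tau$. The last four rows assume a small stabilizer. The lower bounds also assume $a>1$, Assumptions 1 and 2, and $n\gtrsim\log(1/\delta)$.

| Method | Iterations |
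|---|---|
| Gradient descent (classical) | $O(\delta^{-1})$ |
| OrthVMS, $\tau=1$ | $\Omega(\delta^{-(2a+1)})$ for $a<K-14/\sqrt r$ |
| OrthVMS, $\tau=1$, zero decay factors | $O(n\delta^{-(2K+1)})$ |
| Any $\tau\ge0$, including GaLore | $\Omega(\delta^{-(2a+1)})$ for $a<\sqrt r-5$ |
| Pooled variant of Section 5, zero decay factors | $O(n\delta^{-(2\sqrt2+1)})$ |

We make three contributions.

- **A lower bound for the full algorithm.** Under the conditions of Table 1, the bound covers momentum, both second-moment histories and every refresh interval. Its decaying term extends to arbitrary schedules of small steps.
- **A nearly matching upper bound.** At the default fine weight, zero decay factors attain the lower-bound exponent up to an additive $O(r^{-1/2})$.
- **A way to remove the rank dependence.** Tuning the fine weight cannot remove it. Using one normalization per column in each space does remove it when the decay factors are zero.

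## 2 Related Work

**Guarantees for subspace optimizers.** He et al. (2025) prove an $O(1/T)$ stationarity rate for deterministic GaLore with projected SGD momentum. LDAdam (Robert et al., 2025) and PreFira (Wei et al., 2026) have stationarity guarantees for modified adaptive updates. In these results and in the OrthVMS theorem, rank affects at most the constants. We know of no earlier result in which it determines the convex convergence exponent of such an optimizer.

**Counterexamples.** The closest negative results are those of He et al. (2025) for GaLore and Wei et al. (2026) for Fira. Both rely on gradient noise, whereas our gradients are exact. Reddi et al. (2018) showed that rare large gradients can reverse Adam's average motion on a sequence of losses. Our error floor uses their pulse pattern, realized by the gradients of one smooth convex function.

**Greedy approximation and interpolation.** Our upper bound adapts an idea of DeVore and Temlyakov (1996) for matching pursuit, which weighs the growth of one norm against the decrease of the error. Klusowski and Siegel (2023) obtain the sharp matching pursuit exponent by prescribing a trajectory and then building an instance for it. We work in the same order, using the interpolation criterion of Taylor et al. (2017).

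## 3 Preliminaries

### 3.1 The Problem Class

Let $\mathcal F$ consist of the convex functions on $\mathbb R^{m\times n}$ that have a 1-Lipschitz gradient and a minimizer of norm at most 1, both in the Frobenius norm. Runs start at $W_1=0$, and $f_*=\min f$.

We write $\|X\|_{2,1}$ for the sum of the Euclidean column norms and $\|X\|_{2,\infty}$ for their maximum. These two norms are dual, and the Frobenius norm lies between them.

### 3.2 The OrthVMS Update

Let $G_t=\nabla f(W_t)$. At $t=1$ and every $T_{\rm p}$ steps, $P_t\in\mathbb R^{m\times r}$ is set to the leading left singular vectors of $G_t$, in decreasing order. Otherwise it is unchanged. With $G_t^f=(I-P_tP_t^\top)G_t$ and zero initial moments, define

$$
M_t=\beta_1M_{t-1}+(1-\beta_1)P_t^\top G_t,\qquad
V_t=\beta_2V_{t-1}+(1-\beta_2)(P_t^\top G_t)^{\odot2},
$$

$$
S_{t,j}=\frac{1-\beta_3}{1-\beta_3^t}\sum_{l\le t}\beta_3^{t-l}\|G_l^f[:,j]\|_2^2 .
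$$

The update is $W_{t+1}=W_t-h_tD_t$, where

$$
D_t[:,j]=P_t\frac{M_t[:,j]}{\sqrt{V_t[:,j]}+\epsilon}
+\rho\,\frac{G_t^f[:,j]}{\sqrt{S_{t,j}}+\epsilon\sqrt{m-r}},
\qquad \rho=\tau\sqrt{\frac{r(m-r)}m}. \tag{1}
$$

This is the stabilized update of Anonymous (2027), with the scale $\alpha_c$ absorbed into the effective step $h_t>0$. We take $\epsilon>0$. The default fine weight is $\tau=1$, and $\tau=0$ gives GaLore.

**Assumption 1 (Decay factors).** We have $\beta_1,\beta_2,\beta_3\in[0,1)$, and either $\beta_1=0$ or $\beta_1^2<\beta_2$.

**Assumption 2 (Consistent signs).** The SVD routine is deterministic. If a column of $P_t$ spans the same line before and after a refresh, it is unchanged.

Assumption 2 holds if each sign is determined by its line or aligned with the previous basis. When $\beta_1=0$, signs do not affect the update.

### 3.3 The Two Exponents

Set $K=\sqrt{r+\rho^2}$. Call a pair of integers $(d,b)$ *admissible* if $d\ge4$ is a power of two and

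$$
0\le b\le r-2,\qquad d+r-2\le m,\qquad d\lceil b/d\rceil\le b+\rho^2 .
$$

Let $K_-$ be the maximum of $(1-2/d)\sqrt{b+\rho^2}$ over admissible pairs. For $m\ge2r$, three choices give explicit bounds.

- If $\tau=1$ and $r\ge8$, take $b=r-2$ and $d\in(r/4,r/2]$. Since $\rho^2\ge r/2$ and $r\le K^2\le2r$, this gives $K_-\ge K-14/\sqrt r$.
- If $\tau=1$ and $r\ge4$ is a power of two, take $(d,b)=(r,r-2)$. This gives $K_-\ge(1-2/r)\sqrt{K^2-2}$.
- For any $\tau\ge0$ and $r\ge16$, take $d\in(\sqrt r/2,\sqrt r]$ and $b=d\lfloor(r-2)/d\rfloor$. This gives $K_-\ge\sqrt r-5$.

## 4 Construction

We first prescribe the gradients that the optimizer receives. Appendix A shows that they are the gradients of a smooth convex function at the resulting iterates.

Fix $1<a<K_-$. Choose an admissible pair and a number $q>1$ so that

$$
\kappa=\sqrt{b+\rho^2},\qquad \chi=(1-2/d)\kappa,\qquad a_1:=(\chi+1)q^{-2}-1>a .
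$$

### 4.1 Slow and Fast Directions

Let $u_j=e_{1+(j\bmod d)}\in\mathbb R^m$ and $\mathcal E=\operatorname{span}(e_1,\dots,e_{d+r-2})$.

Stack $\lceil b/d\rceil$ copies of a $d\times d$ Hadamard matrix. Keep $b$ rows and $d-2$ columns, and append zero rows to obtain $X\in\mathbb R^{(r-2)\times(d-2)}$. Then $\|X\|_2^2\le d\lceil b/d\rceil\le\kappa^2$, so the matrix

$$
\big[\,X/\kappa,\ \ (I-XX^\top/\kappa^2)^{1/2}\,\big]
$$

has orthonormal rows. For each $k$, place its first block on the coordinates $\{e_1,\dots,e_d\}\setminus\{u_k,u_{k+1}\}$ and its second block on $e_{d+1},\dots,e_{d+r-2}$. Call the resulting vectors $p_3^k,\dots,p_r^k$.

Now consider the coarse basis $(u_k,u_{k+1},p_3^k,\dots,p_r^k)$. Every $u_j\notin\{u_k,u_{k+1}\}$ has exactly $b$ nonzero coarse coordinates, each of magnitude $1/\kappa$. Its residual has norm $\rho/\kappa$. Once the moments have settled, and ignoring $\epsilon$, a constant gradient along $u_j$ produces speed

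$$
b/\kappa+\rho\cdot\rho/\kappa=\kappa \tag{2}
$$

along $u_j$. Along $u_k$ and $u_{k+1}$, the speed is 1.

### 4.2 The Gradient Path

Fix an integer $N\ge2$ and put $\bar s=q^{N-3/4}$. For $s\ge1$, define

$$
\theta(s)=\log_q\min(s,\bar s),\qquad g(s)=\min(s,\bar s)^{-1-1/a},\qquad \bar g=g(\bar s).
$$

*Phase $k$* is the set where $\theta\in[k,k+1)$. In this phase, set

$$
\lambda_k=\cos^2\frac{\pi(\theta-k)}2,\qquad \lambda_{k+1}=1-\lambda_k,\qquad \omega=\lambda_k\lambda_{k+1},
$$

and let all other $\lambda_j$ vanish.

We use $N+1$ *main* columns numbered $0,\dots,N$, together with $d+r-2$ *steering* columns and $J$ *auxiliary* columns. Here $J$ is a large constant. Any further columns receive zero gradient. Let $E_j$ be the matrix with $u_j$ in main column $j$ and zeros elsewhere.

With $w(x)=1/(1+x^2)$, define a matrix $Y_k$ as follows.

- Main column $j$ equals $w(j-k)u_j$ for $j<k$ and $-w(j-k)u_j$ for $j>k+1$. Columns $k$ and $k+1$ vanish.
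- Let $\Sigma_k=\Pi_{\mathcal E}+\sum_{i=3}^r(r+1-i)p_i^kp_i^{k\top}$, where $\Pi_{\mathcal E}$ projects onto $\mathcal E$. The steering columns form the square root on $\mathcal E$ of $\Sigma_k-\sum_{j\ne k,k+1}w(j-k)^2u_ju_j^\top$. This matrix is positive semidefinite because $\sum_{i\ne0,1}w(i)^2<1$.
- The auxiliary columns vanish unless $k=N-1$, when each equals $-u_{N-1}/J$.

For a small constant $0<\eta\le r^{-1/2}$, the path in phase $k$ is

$$
\Gamma=\Gamma^0+\Gamma^1,\qquad \Gamma^0=g\,(\lambda_kE_k+\lambda_{k+1}E_{k+1}),\qquad \Gamma^1=\eta\,\omega\,g\,Y_k. \tag{3}
$$

It is continuous and piecewise smooth. Without the auxiliary columns,

$$
\Gamma\Gamma^\top=g^2\big(\lambda_k^2u_ku_k^\top+\lambda_{k+1}^2u_{k+1}u_{k+1}^\top+\eta^2\omega^2\Sigma_k\big). \tag{4}
$$

Since $\omega\le\min(\lambda_k,\lambda_{k+1})$, the leading $r$ eigenvalues are simple whenever $\theta\notin\frac12\mathbb Z$. Up to signs, their eigenvectors are $(u_k,u_{k+1},p_3^k,\dots,p_r^k)$ in the first half of the phase. In the second half, the first two change places. The auxiliary columns only increase the top eigenvalue.

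### 4.3 The Prescribed Run

Let $h_0$ be a small constant. Take steps $h_t\le h_0$ with divergent sum, and put $s_{t+1}=s_t+h_t$. Choose $s_1\in(1,1+h_0)$ so that no $\theta(s_t)$ belongs to $\frac12\mathbb Z$. This excludes only countably many values. Feed the optimizer $G_t=\Gamma(s_t)$.

A column that is waiting its turn moves outward at average speed at least about $\chi$. When its turn comes at time $s$, it is at distance about $a_1s$ or more. Convexity then permits a gap of about $a_1s\,g(s)$. This exceeds $as^{-1/a}$, the gap obtained by descending at rate $g(s)$.

For a constant step, we add *pulses* after the path freezes. Let $\bar t$ be the first index with $s_{\bar t}\ge\bar s$, and let $t_0=\bar t+J$. For $0\le i<J$, let $A_i$ have $u_{N-1}$ in auxiliary column $i$ and zeros elsewhere. For $t\ge t_0$, use

$$
G_t=\Gamma(\bar s)+4\bar g\,A_{(t-t_0)\bmod J}. \tag{5}
$$

A pulse adds a positive multiple of $u_{N-1}u_{N-1}^\top$ to $G_tG_t^\top$. It therefore changes neither the basis nor the motion of any other column. The pulses cause the auxiliary columns to climb, which cancels the remaining descent.

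## 5 Convergence Analysis

Constants $c,C>0$ may depend on $a,m,r,\tau,\beta_1,\beta_2,\beta_3$ and $T_{\rm p}$. They do not depend on $n$, $\epsilon$, the steps or the horizon.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, for every $1<a<K_-$ there are $c,C>0$ with the following properties.*

*(i) If $h_t=h\le c$, $\epsilon\le ch/\log^2(1/h)$ and $n\ge C\log(1/h)$, then some $f\in\mathcal F$ satisfies*

$$
f(W_t)-f_*\ge c\Big[(1+ht)^{-1/a}+h^{1/(a+1)}\Big]\qquad\text{for all }t\ge1 .
$$

*(ii) Let $H\ge2$, and let $h_1,\dots,h_T\le c$ have sum at most $H$. If $\epsilon\le cH^{-2}$ and $n\ge C\log H$, then some $f\in\mathcal F$ satisfies*

$$
f(W_t)-f_*\ge c\Big(1+\sum_{l<t}h_l\Big)^{-1/a}\qquad\text{for all }t\le T .
$$

**Theorem 2 (Upper bound).** *Let $\beta_1=\beta_2=\beta_3=0$, $\rho\ge1$ and $\epsilon\le h_t=h\le1$. For every $f\in\mathcal F$ and every sequence of orthonormal bases,*

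$$
\min_{t\le T}f(W_t)-f_*\le(hT)^{-1/K}+C(nh)^{1/(K+1)} .
$$

**Corollary 1 (Iteration complexity).** *Suppose Assumptions 1 and 2 hold and $1<a<K_-$. Let $\delta\le c$ and $n\ge C\log(1/\delta)$. For every constant step $h\le c$ and every $\epsilon\le ch/\log^2(1/h)$, some $f\in\mathcal F$ requires at least $c\,\delta^{-(2a+1)}$ iterations to reach gap $\delta$.*

*Under the conditions of Theorem 2, the step $h=c\,\delta^{K+1}/n$ reaches gap $\delta$ within $Cn\,\delta^{-(2K+1)}$ iterations.*

Part (ii) of Theorem 1 includes the very small steps allowed by the original theorem. It shows that no convex version of that theorem with constants uniform in $\epsilon$ and $n$ can have a decay exponent in $hT$ larger than $1/K_-$.

The original bound has error terms for noise and basis variation, and neither explains this slowdown. Our gradients are exact, and in part (i) the basis changes only $O(\log(1/h))$ times in the entire run.

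**A pooled variant.** Keep the decay factors at zero and set $\rho=1$. Replace the entrywise coarse denominator in Eq. (1) by $\|P_t^\top G_t[:,j]\|_2+\epsilon$. The proof of Theorem 2 then applies with $K=\sqrt2$, at every rank.

All proofs are in Appendix A.

## 6 Exponents at the Reported Model Scales

Table 2 evaluates the bounds at the hidden sizes and ranks in Appendix C.2 of Anonymous (2027).

**Table 2:** Iteration exponents in Corollary 1 for $\tau=1$, rounded outward.

| Model | $m$ | $r$ | Lower bound | Upper bound |
|---|---|---|---|---|
| 60M | 512 | 128 | 30.3 | 31.0 |
| 130M | 768 | 256 | 41.8 | 42.4 |
| 350M | 1024 | 256 | 42.9 | 43.4 |
| 1B | 2048 | 512 | 60.5 | 60.9 |

## 7 Limitations and Future Work

These are worst-case results with unoptimized constants, and they do not predict language-model performance. The lower bound requires small steps and a small stabilizer. Like the original algorithm, Eq. (1) has no weight decay, which would restrict the outward motion we use.

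The upper bound is proved only for zero decay factors. Other decay factors cannot beat the lower bound, but they might be slower still. The additive $O(r^{-1/2})$ gap between the exponents also remains open.

## 8 Conclusion

Separate normalization lets columns with very small gradients outrun the columns that reduce the loss, by a factor of order $\sqrt r$. With a small stabilizer and the assumptions above, basis refreshes turn this speed ratio into the convex convergence exponent of OrthVMS. A rank-independent guarantee in this regime requires changing the update or restricting the objectives further.

## A Theoretical Results

### A.1 Constants and Interpolation

By Cauchy–Schwarz, each coarse quotient in Eq. (1) has magnitude at most

$$
\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},
$$

where $\beta_1^2/\beta_2$ is read as zero if $\beta_1=0$. The fine term has norm at most $\rho/\sqrt{1-\beta_3}$. Hence there is a constant $B\ge K$ such that, for all inputs,

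$$
\|D_t\|_{2,\infty}\le B. \tag{A.1}
$$

The norms $\|Y_k\|_{2,1}$ are bounded independently of $N$ and $J$. On $[1,\bar s]$ we also have $g\theta'\le|g'|/\log q$. Thus some $\Lambda\ge1$, independent of $N,J,\eta$, satisfies

$$
|g'|+g\sum_j|\lambda_j'|\le\Lambda|g'|,\qquad
\|(\Gamma^1)'\|_{2,1}\le\Lambda\eta|g'|,\qquad
\|\Gamma^1\|_{2,1}\le\Lambda\eta g. \tag{A.2}
$$

Put $\underline v=(1-\beta_1)/2$. We choose constants in the order $\eta,\sigma,\zeta,J,h_0$, with $J$ sufficiently large and the others sufficiently small. None depends on $N$. In particular, we require

$$
\Lambda\eta B\le\underline v/4,\qquad \Lambda\zeta\le\underline v/4,\qquad \zeta\le\sigma\le1/10 .
$$

It follows that $\|\Gamma\|_{2,1}\le2g$ and $\|\Gamma(s)-\Gamma(x)\|_{2,1}\le2\Lambda|g(s)-g(x)|$. For the prescribed run we assume

$$
h_t\le h_0,\qquad \epsilon\le h_0\,\bar g/N^2. \tag{A.3}
$$

In a finite family of affine functions, say that $\ell$ *leads at $W$ with constant $L$* if every member $\ell'$ satisfies

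$$
\ell(W)\ge\ell'(W)+\|\nabla\ell-\nabla\ell'\|_F^2/(2L).
$$

The following form of the criterion of Taylor et al. (2017) allows infinitely many points.

**Lemma A.1 (Interpolation).** *There is a convex $L$-smooth function $f$ such that $f(W)=\ell(W)$ and $\nabla f(W)=\nabla\ell$ whenever $\ell$ leads at $W$ with constant $L$.*

*Proof.* Let $\phi=\max_{\ell'}\{\ell'+\|\nabla\ell'\|_F^2/(2L)\}$. Its Moreau envelope

$$
f(W)=\min_Z\big\{\phi(Z)+\tfrac L2\|W-Z\|_F^2\big\}
$$

is convex and $L$-smooth. At $Z=W-\nabla\ell/L$, the term of $\phi$ indexed by $\ell'$ equals

$$
\ell'(W)+\big(\|\nabla\ell'-\nabla\ell\|_F^2-\|\nabla\ell\|_F^2\big)/(2L).
$$

If $\ell$ leads at $W$, this is largest for $\ell'=\ell$. Then $L(W-Z)=\nabla\ell\in\partial\phi(Z)$, so $Z$ attains the minimum. Both claims follow. □

### A.2 Column Speeds

Lemmas A.2 through A.4 hold with or without pulses. Put $D(s)=D_t$ on $[s_t,s_{t+1})$ and $W(s)=-\int_{s_1}^sD$, so that $W(s_t)=W_t$. The inward speed of main column $j$ is $v_j(s)=\langle E_j,D(s)\rangle$.

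In phase $k$, the *ideal speed* $\bar v_j$ has magnitude 1 if $j\equiv k$ or $k+1\pmod d$, and magnitude $\kappa$ otherwise. It is positive for $j\le k+1$ and negative for $j>k+1$.

Call $s$ *regular* if $\theta(s)$ is at distance at least $\zeta$ from $\frac12\mathbb Z$. Every $s\ge\bar s$ is regular.

**Lemma A.2 (Tracking).** *For sufficiently small $h_0$, the following hold.*

*(a) If $s$ is regular, then $|v_j(s)-\bar v_j(s)|\le\zeta$ for every main column $j$.*

*(b) If $|\theta(s)-k|\le1/4$, then $v_k(s)\ge\underline v$.*

*(c) If $\theta(s)\in[k+\zeta,k+1-\zeta]$, then $v_k(s),v_{k+1}(s)\ge\underline v$ and $|v_k(s)-v_{k+1}(s)|\le\zeta$.*

*Proof.* Consider any sequence of runs, times and columns with $h_0\to0$, allowing $N$ to vary. It suffices to show that the relevant claim eventually holds along a subsequence. Let $t$ be the step containing $s$.

Write $\Gamma(s)[:,j]=\gamma_j(s)u_j$ and $\Omega_j(s)=g(s)w(j-\theta(s))$. Since $|(\log w)'|\le1$, we have $|\gamma_j|\le3\Omega_j$, and $\log\Omega_j$ is $C$-Lipschitz. Also $\epsilon/\Omega_j\le2h_0$ by Eq. (A.3).

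For the columns and times named in each claim, $|\gamma_j|/\Omega_j$ is bounded below, and $\log|\gamma_j|$ has bounded derivative nearby. Consequently:

- $\epsilon/|\gamma_j(s_t)|\to0$.
- $\gamma_j(s_{t-l})/\gamma_j(s_t)\to1$ for each fixed lag $l<t$.
- These ratios are bounded in magnitude by $Ce^{Ch_0l}$ for all $l<t$.

The moving-average weights decay geometrically. After normalization by $\gamma_j(s_t)$, dominated convergence therefore applies to all three moment sums.

(a) By Eq. (4) and Assumption 2, the basis of the current half-phase has been unchanged for a number of steps tending to infinity. A basis vector $p$ orthogonal to $u_j$ contributes nothing to $v_j$. Any other basis vector contributes $\operatorname{sign}(\gamma_j)|\langle p,u_j\rangle|+o(1)$. The fine term contributes $\operatorname{sign}(\gamma_j)\rho\|(I-P_tP_t^\top)u_j\|_2+o(1)$. Eq. (2) gives the claim.

(b) Put $\varphi_i=(1-\beta_1^i)/\sqrt{1-\beta_2^i}$ and $\varphi_\infty=1$. All these numbers are at least $2\underline v$. The first basis vector has been $\pm u_k$, with a fixed sign, either since initialization or for a number of steps tending to infinity. Only this coordinate contributes to $v_k$. Along a subsequence, $v_k\to\varphi_i$ for some $1\le i\le\infty$.

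(c) The last refresh occurred in phase $k$, so the first two basis vectors are $\pm u_k$ and $\pm u_{k+1}$ in some order. Let $i$ count the steps for which the current basis has been used. Pass to a subsequence on which $i$ is constant or tends to infinity. In the second case, both speeds tend to 1.

In the first case, the last basis change was the mid-phase exchange. Before it, the coordinate now assigned to $u_k$ received zero input from column $k$ for a number of steps tending to infinity. The same holds for column $k+1$. Both speeds therefore tend to $\varphi_i$. □

### A.3 Convexity, Values, and Ascent

Define

$$
F(s)=a\bar s^{-1/a}+\int_s^{\bar s}\langle\Gamma(x),D(x)\rangle\,dx,\qquad
\ell_s(W)=F(s)+\langle\Gamma(s),W-W(s)\rangle .
$$

For $s\ge\bar s$, we have $\ell_s=\ell_{\bar s}$.

**Lemma A.3 (Convexity along the run).** *For all $s,s'\ge s_1$,*

$$
F(s')-\ell_s(W(s'))\ge\frac{\underline v}{64\Lambda^2}\,\|\Gamma(s)-\Gamma(s')\|_F^2 .
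$$

*Proof.* For $g(s)\ne g(x)$, let

$$
Q(s,x)=\frac{\langle\Gamma(s)-\Gamma(x),D(x)\rangle}{g(s)-g(x)} .
$$

Then $|Q|\le2\Lambda B$. First take $s,s'\le\bar s$, and let $I$ be the interval between them. The definitions give

$$
F(s')-\ell_s(W(s'))=\int_IQ(s,x)\,|g(s)-g(x)|\,dx. \tag{A.4}
$$

We show that $Q\ge\underline v/2$ outside a set of small weight.

*Regular $x$.* Suppose $\lambda_j(s)>0$. Then $\bar v_j(x)\ge1$ for $x>s$, and $\bar v_j(x)\le1$ for $x<s$. Moreover, $\sum_j\lambda_j(x)\bar v_j(x)=1$. Replacing $\Gamma$ by $\Gamma^0$ and $v_j$ by $\bar v_j$ thus gives a quotient of at least 1. Lemma A.2(a) and Eq. (A.2) yield

$$
Q(s,x)\ge1-\Lambda\zeta-\Lambda\eta B\ge\underline v/2. \tag{A.5}
$$

*Nearby $x$.* Suppose $|\theta(x)-\theta(s)|\le\sigma$, and let $x'$ lie between $s$ and $x$. We claim that

$$
-\langle(\Gamma^0)'(x'),D(x)\rangle\ge\tfrac34\underline v\,|g'(x')|. \tag{A.6}
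$$

If $\theta(x)$ is within $2\sigma$ of an integer $k$, then $\theta(x')$ is within $3\sigma$ of $k$. The derivatives of all $\lambda_j$ vanish at integer $\theta$. For small $\sigma$, this gives

$$
\|(\Gamma^0)'(x')-g'(x')E_k\|_{2,1}\le\underline v\,|g'(x')|/(4B),
$$

and Lemma A.2(b) proves the claim.

Otherwise $x$ and $x'$ lie in one phase $k$, and Lemma A.2(c) applies at $x$. Since $\lambda_k'=-\lambda_{k+1}'$, the left side of Eq. (A.6) is at least $(\underline v-\Lambda\zeta)|g'(x')|$. This also proves the claim.

The term $\Gamma^1$ costs at most $\underline v|g'(x')|/4$. Integrating over $x'$ gives $Q(s,x)\ge\underline v/2$.

*The remaining $x$.* Change variables to $z=|\theta(x)-\theta(s)|\in[0,Z]$. Nothing remains if $Z\le\sigma$. Otherwise partition $[\sigma/2,Z]$ into intervals with lengths in $[\sigma/2,\sigma]$.

In the variable $z$, the measure $|g(s)-g(x)|\,dx$ has density proportional to

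$$
\big|1-q^{\mp(1+1/a)z}\big|\,q^{\pm z}.
$$

Its logarithm has bounded derivative for $z\ge\sigma/2$. Each interval of the partition contains irregular points of total length at most $2\zeta$. These points therefore carry at most a fraction $C\zeta$ of the measure, with $C$ independent of $\zeta$.

For small $\zeta$, Eq. (A.4) is consequently at least

$$
\frac{\underline v}4\int_I|g(s)-g(x)|\,dx\ \ge\ \frac{\underline v}{16}|g(s)-g(s')|^2,
$$

where we used $|g'|\le2$. This proves the lemma for $s,s'\le\bar s$.

Replacing $s>\bar s$ by $\bar s$ changes neither side of the lemma. Extending $s'$ beyond $\bar s$ adds a nonnegative integral by Eq. (A.5), and leaves the right side unchanged. □

**Lemma A.4 (Values and a nearby minimizer).** *There is a matrix $W_*$, with zero auxiliary columns and $\|W_*\|_F\le C$, such that*

$$
F(s)\ge\tfrac12s^{-1/a},\qquad \ell_s(W_*)\le-g(s)\qquad(s_1\le s\le\bar s).
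$$

*Proof.* In this proof, $C$ is independent of $\eta$ and $\zeta$. Summing geometric series shows that the irregular part of $[1,s]$ has length at most $C\zeta s$. Likewise, the integral of $g$ over the irregular part of $[s,\bar s]$ is at most $C\zeta s^{-1/a}$.

At regular times, $|\langle\Gamma,D\rangle-g|\le(\zeta+\Lambda\eta B)g$. At all times, this difference is at most $3Bg$. Therefore

$$
|F(s)-as^{-1/a}|\le C(\zeta+\eta)s^{-1/a}, \tag{A.7}
$$

which gives the first claim.

Now let $\lambda_j(s)>0$, so that $q^{j-1}<s<q^{j+1}$. Extend the definition of $\bar v_j$ to the phases $[q^k,q^{k+1})$ with negative $k$. Going backward from phase $j-2$, column $j$ has $d-2$ fast phases and then two slow phases, and this pattern repeats. The phase lengths decrease in that order. Fast phases thus occupy at least a fraction $1-2/d$ of $(0,q^{j-1})$, and

$$
-\int_0^s\bar v_j\ \ge\ \chi q^{j-1}-(s-q^{j-1})\ \ge\ a_1s .
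$$

Since $s_1\le2$, Lemma A.2(a) and the bound on irregular times give

$$
\langle E_j,W(s)\rangle\ge(a_1-C\zeta)s-2\kappa .
$$

Also $\|W(s)\|_{2,\infty}\le Bs$. Put $\vartheta=(a_1-a)/2$. For small $\eta$ and $\zeta$, Eqs. (A.2) and (A.7) now imply

$$
\langle\Gamma(s),W(s)\rangle-F(s)\ge g(s)(\vartheta s-2\kappa).
$$

Choose a constant integer $j_0\ge0$ with $\vartheta q^{j_0}\ge2\kappa+2$, and set

$$
W_*=-(2\kappa+2)\sum_{j\le\min(j_0,N)}E_j .
$$

Then $-\langle\Gamma^0(s),W_*\rangle$ is always nonnegative, and it equals $(2\kappa+2)g(s)$ when $s\le q^{j_0}$. For small $\eta$, we have $|\langle\Gamma^1(s),W_*\rangle|\le g(s)$. Adding these estimates gives $-\ell_s(W_*)\ge g(s)$, both for $s\le q^{j_0}$ and for $s>q^{j_0}$. □

**Lemma A.5 (Ascent of the auxiliary columns).** *Consider the run with pulses and a constant step $h\ge\bar g$. There are affine functions $\psi_i$ with gradients $4\bar gA_i$, and a constant $L$, such that the following hold in the family $\{0,\psi_0,\dots,\psi_{J-1}\}$.*

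*(a) The zero function leads at $W_*$ and at $W_t$ for $t<t_0$.*

*(b) For $t\ge t_0$, the function $\psi_{(t-t_0)\bmod J}$ leads at $W_t$, and its value there is at least $2\bar gh(t-t_0)$.*

*Proof.* Throughout the last phase, the first basis vector is $\pm u_{N-1}$ with a fixed sign. Each auxiliary column therefore runs scalar Adam along $u_{N-1}$.

Measure its inputs in units of $4\bar g$. For large $J$ they lie in $[-1,1]$. From time $\bar t$ onward they equal $1-y$ at the column's pulses and $-y$ otherwise, where $y=\eta/(32J)$. For small $h_0$, the rescaled stabilizer $\epsilon'=\epsilon/(4\bar g)$ is at most $y/4$.

*The periodic response.* If the periodic input extended into the infinite past, the outward speed $l$ steps after a pulse would be

$$
z_l=\frac{y-b_1\beta_1^l}{\sqrt{y^2+(1-2y)b_2\beta_2^l}+\epsilon'},\qquad
b_i=\frac{1-\beta_i}{1-\beta_i^J},\qquad 0\le l<J,
$$

with $0^0=1$. All these speeds have magnitude at most $B$, and all but $O(\log J)$ of them exceed $3/4$. For large $J$, their mean satisfies $\bar z\ge1/2$, and $z_0<0$.

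The numerator is nondecreasing in $l$ and the denominator is nonincreasing. Hence $z_l$ is first negative, and afterward nonnegative and nondecreasing. The partial sums of $z_l-\bar z$ therefore decrease and then increase to zero. Since

$$
z_0-\bar z\le-\tfrac12,\qquad z_{J-1}-\bar z\ge\frac{z_{J-1}-z_0}J\ge\frac1{2J},
$$

we obtain

$$
\sum_{l<i}(z_l-\bar z)\le-\frac1{2J}\qquad(0<i<J). \tag{A.8}
$$

The constant input $-y$ gives speed $z_\infty=y/(y+\epsilon')\ge z_{J-1}$.

*The transient.* For $t\ge t_0-1$, compare column $i$ with a reference speed. The reference is $z_\infty$ before time $t_0+i$, and the periodic response from then on.

In either range, the actual and reference inputs agree on at least the latest $k$ steps, where $k\ge J$ and $k$ increases by one per step. Their moments differ by at most $2\beta^k$, where $\beta=\max(\beta_1,\beta_2)$. Both denominators are at least $y\sqrt{1-\beta_2}$. The absolute speed errors therefore sum to at most $CJ^3\beta^J$. Choose $J$ so that this is at most $1/(16J)$.

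*The affine functions.* Define

$$
\psi_i(W)=4\bar g\big[\langle A_i,W-W_{t_0+i}\rangle+\bar zh(i+\tfrac12)\big].
$$

For $t\ge t_0-1$, write

$$
\psi_i(W_t)=4\bar gh\big[\bar z(t-t_0+\tfrac12)+\Delta_i(t)\big].
$$

At a pulse of column $i$, we have $|\Delta_i(t)|\le1/(16J)$. At other times, Eq. (A.8) and the bound on $z_\infty$ give $\Delta_i(t)\le-7/(16J)$.

For $t\ge t_0$, the designated function thus exceeds every other member, including zero, by at least $\bar gh/(2J)$. Its value is at least $2\bar gh(t-t_0)$.

At $t=t_0-1$, every $\psi_i$ is at most $-\bar gh$. Earlier inputs are nonpositive, so $\langle A_i,W_t\rangle$ has been nondecreasing from zero. The same bound therefore holds at all earlier iterates and at $W_*$.

Finally, squared gradient differences in the family are at most $32\bar g^2\le32\bar gh$. Thus $L=32J$ suffices. □

### A.4 Proofs of the Main Theorems

*Proof of Theorem 1.* We first construct objectives whose smoothness and initial distance are bounded by constants $L$ and $R$. We then normalize them.

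For part (ii), take the least $N\ge2$ with $\bar s\ge H+2$. Extend the schedule by steps of size $h_0$, and use no pulses. Then $N=O(\log H)$. Because $a>1$, the condition $\epsilon\le cH^{-2}$ implies the stabilizer bound in Eq. (A.3).

Consider the family $\{0\}\cup\{\ell_{s_t}:t\le T\}$. We have $\|\Gamma(s_t)\|_F^2\le4g(s_t)$ and $F(s_t)\ge g(s_t)/2$. Lemmas A.3 and A.4 therefore show that, for a constant $L$, the function $\ell_{s_t}$ leads at $W_t$ and zero leads at $W_*$. Lemma A.1 gives a convex $L$-smooth function with minimum value $f(W_*)=0$ and

$$
\nabla f(W_t)=G_t,\qquad f(W_t)\ge\tfrac12s_t^{-1/a}.
$$

For part (i), take the least $N\ge2$ with $\bar g\le h$, and use pulses. For small $h$, we have $\bar g\ge h/q^2$ and $N=O(\log(1/h))$. The assumed bound on $\epsilon$ again gives Eq. (A.3). Consider the finite family

$$
\{0\}\cup\{\ell_{s_t}:t\ge1\}\cup\{\ell_{\bar s}+\psi_i:0\le i<J\}.
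$$

At $W_t$, designate the sum of $\ell_{s_t}$ and the leader from Lemma A.5. Its gradient is $G_t$. Adding the inequalities of Lemmas A.3 and A.5 shows that it has the required margin over every nonzero member, for a constant $L$.

It remains to compare it with zero. For $s\ge\bar s$, we have $\langle\Gamma,D\rangle\le2\bar g$. For $t\ge\bar t$, we also have $s_t-\bar s\le h(t-t_0+J+1)$. By Lemma A.5, the designated value at these times is at least

$$
F(\bar s)-2\bar gh(J+1)\ \ge\ \tfrac12\bar s^{-1/a},
$$

provided $h_0\le1/(4J+4)$. With Lemma A.4, the designated value at every time is therefore at least

$$
\tfrac12\min(s_t,\bar s)^{-1/a}=\tfrac12\max\big\{s_t^{-1/a},\ \bar g^{1/(a+1)}\big\}. \tag{A.9}
$$

This is at least $g(s_t)/2$, while $\|G_t\|_F^2\le36g(s_t)$. Hence the designated function leads at $W_t$. By Lemmas A.4 and A.5(a), zero leads at $W_*$. Lemma A.1 gives an objective with $f_*=0$, the prescribed gradients, and values bounded below by Eq. (A.9).

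In both parts, induction on $t$ shows that OrthVMS on $f$ reproduces the prescribed run. The construction uses $N+d+r+J-1$ columns, and $s_t\le2+\sum_{l<t}h_l$.

To normalize, apply the construction with steps $Rh_t$ and stabilizer $LR\epsilon$. Then

$$
\tilde f(W)=f(RW)/(LR^2)
$$

belongs to $\mathcal F$. Eq. (1) is unchanged when the gradients and the stabilizer are multiplied by the same positive number. OrthVMS on $\tilde f$, with steps $h_t$ and stabilizer $\epsilon$, therefore has iterates $W_t/R$. Adjusting $c$ and $C$ completes the proof. □

*Proof of Theorem 2.* With zero decay factors, each coarse quotient has magnitude at most 1, and each fine column has norm at most $\rho$. Orthogonality gives $\|D_t\|_{2,\infty}\le K$.

Apply $x^2/(|x|+\epsilon)\ge|x|-\epsilon$ to the coarse entries, and the same inequality with stabilizer $\epsilon\sqrt{m-r}$ to the residual norms. Since $\rho\ge1$,

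$$
\langle G_t,D_t\rangle\ge\|G_t\|_{2,1}-n\epsilon(r+\rho\sqrt m).
$$

We use only these two properties of the update. The pooled variant has both, with $K=\sqrt2$.

Let $W_*$ be a minimizer of norm at most 1. Put $\delta_t=f(W_t)-f_*$ and $R_t=1+Kh(t-1)$. Then $\|W_t-W_*\|_{2,\infty}\le R_t$, so convexity gives $\|G_t\|_{2,1}\ge\delta_t/R_t$. Smoothness, $\|D_t\|_F^2\le nK^2$ and $\epsilon\le h$ imply

$$
\delta_{t+1}\le(1-h/R_t)\delta_t+Cnh^2 .
$$

We have $\delta_1\le1/2$, $\sum_{l<t}h/R_l\ge K^{-1}\log R_t$ and $R_t\ge ht$. Unrolling the recursion yields

$$
\delta_t\le\tfrac12(ht)^{-1/K}+Cnh^2(t-1).
$$

Taking $t=\min\{T,\lceil(nh)^{-K/(K+1)}/h\rceil\}$ proves the theorem. □

*Proof of Corollary 1.* If $h\ge\delta^{2a+1}$, Theorem 1(i) applies. A gap of at most $\delta$ then requires both $h\le C\delta^{a+1}$ and $ht\ge c\delta^{-a}$. Hence $t\ge c\delta^{-(2a+1)}$.

If $h<\delta^{2a+1}$, apply Theorem 1(ii) with $H=2$. The gap exceeds a positive constant for at least $1/h$ steps, which gives the same conclusion.

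For the upper bound, substitute $h=c\,\delta^{K+1}/n$ and $T=\lceil(2/\delta)^K/h\rceil$ into Theorem 2. □
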